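# k-Means with Intersecting Must-Link and Cannot-Link Constraints: Nearly Tight Bicriteria Bounds under Bounded Inductive Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximation guarantees for k-means with Must-Link (ML) and Cannot-Link (CL) constraints have required the CL sets to be absent or disjoint. We let them intersect, and ask how many centers an efficient algorithm needs in order to satisfy every constraint and approach the optimal cost for k centers. Suppose that the conflict graph has bounded inductive independence, as it does for tracks in a video. We give a randomized polynomial-time algorithm with expected ratio 1+ε that uses O(k·min{log k, log log n}) centers on n points, for every fixed ε. The bound is nearly optimal. Unless NP has randomized quasi-polynomial algorithms, Ω(k log log n / log log log n) centers are needed even for ratio $n^{1/\log\log n}$, on the real line, with a perfect conflict graph of inductive independence at most 2. For fixed ε, we also obtain ratio 1+ε with O(k log k) centers for all perfect conflict graphs, and with O(k) centers when each merged ML set meets a bounded number of CL sets.

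**Key words:** constrained k-means; must-link and cannot-link constraints; bicriteria approximation; hardness of approximation

## 1 Introduction

Constrained k-means [1] minimizes the usual sum of squared distances under two kinds of side information. The points of an ML set must share a cluster, and the points of a CL set must lie in different clusters. After the ML sets are merged, the CL sets define a *conflict graph*, and a feasible clustering is a proper coloring of that graph. Feasibility is therefore NP-complete [2]. For arbitrary graphs it remains hard even if the number of clusters may grow by a polynomial factor [3], so some structure has to be assumed.

Jia, Guo, Liao, and Lu [4] proved ratio O(log k) for ML constraints alone. For CL constraints they proposed a heuristic, assuming that the CL sets stay disjoint after merging. Their motivating application, the grouping of faces recorded by several cameras, shows how restrictive this is. The frames of one track form an ML set, and simultaneous frames from different cameras form a CL set. A long track meets many CL sets, so the conflict graph is an interval graph rather than a union of disjoint cliques.

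Such graphs are easy to color, but a coloring says nothing about cost. We study what it takes to obtain feasibility and low cost together. Every constraint is kept, extra centers are allowed, and the cost is compared with the optimum for k centers.

An ordering of a graph has *inductive independence* at most ρ if no vertex has more than ρ pairwise non-adjacent earlier neighbors. Intervals sorted by starting time have ρ = 1, and so do all chordal graphs in a suitable order. A graph of degeneracy s has an ordering with ρ ≤ s.

**Contributions.** Theorem 1 achieves expected ratio 1+ε with the following numbers of centers. It holds in Euclidean space of any dimension for fixed ε. It also holds in any metric with a finite candidate set, where centers may coincide.

| Conflict graph | Number of centers |
|---|---|
| Given ordering of inductive independence ρ | O(ρk(min{log k, log log n} + log(1/ε))) |
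| Perfect | O(k log(k/ε)) |
| Each merged ML set meets at most ρ CL sets | O(ρk log(1/ε)) |

The first row covers the camera application, and the last covers the model of Ref. [4].

Theorem 2 shows that the first two rows are nearly optimal. If NP ≠ RP, then for infinitely many k, Ω(k log k / log log k) centers are needed for ratio $n^{1/\log k}$. Under a quasi-polynomial version of this assumption, Ω(k log log n / log log log n) centers are needed for ratio $n^{1/\log\log n}$. The hard instances lie on a line and have perfect conflict graphs with ρ ≤ 2. Clustering on a line and coloring a perfect graph can each be done exactly in polynomial time, so the difficulty comes entirely from their combination.

## 2 Related Work

Intersecting CL constraints are usually handled by greedy assignment [1], integer programming [5], or Kempe-chain local search [6]. Davidson and Ravi [7] used vertex orderings to recognize constraint sets for which feasibility is easy. We know of no published polynomial-time cost guarantee for k-means with hard intersecting CL sets.

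Disjoint CL sets are also studied under the name chromatic clustering. Ding and Xu [8] obtained ratio 1+ε in Euclidean space, and ratio 9+ε is known in general metrics [9, 10]. These algorithms take time exponential in k. For the k-center objective with disjoint CL sets, see Refs. [11, 12].

Several of our tools are known. Filtering an LP solution and selecting disjoint balls are due to Lin and Vitter [13]. Drawing centers repeatedly from the LP follows Young [14], and bicriteria bounds for unconstrained k-means appear in Ref. [15]. Inductive independence was studied in Refs. [16, 17], and its LP constraints and rounding follow Ref. [18]. Combined in the usual way, these tools give O(ρk log n) centers. The new ingredient is a backup clustering (Lemma 5), which reduces log n to log log n.

Our lower bound takes the idea of accumulating load through recursive gadgets from Chuzhoy and Naor [19]. The example in Section 5.3 adapts the halving adversary of online load balancing [20].

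## 3 Preliminary

The input is a multiset of n points in a metric d, a finite set F of candidate centers, an integer k ≤ n, and families of ML and CL sets. Logarithms are to base 2, and we assume n ≥ 4 and k ≥ 2.

We merge intersecting ML sets and call the resulting classes, including singletons, *items*. Two items are adjacent in the conflict graph G if some CL set has a point in each. For an item p and f ∈ F, put

$$d(p,f)=\Big(\frac1{|p|}\sum_{x\in p}d(x,f)^2\Big)^{1/2}.$$

A *feasible clustering* partitions the items into independent sets of G and gives each set a center in F. Clusters may be empty, and different clusters may have their centers at the same location. Assigning p to a center at f costs $|p|\,d(p,f)^2$. We assume that a feasible clustering with k centers exists, and write OPT for its minimum cost.

Minkowski's inequality and the triangle inequality give the following.

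**Lemma 1** For every item p and f, f′ ∈ F,
$$d(p,f')\le d(p,f)+d(f,f'),\qquad d(f,f')\le d(p,f)+d(p,f').$$

We also use two published results.

**Lemma 2** [21] Let A be a finite multiset in Euclidean space and j a positive integer. Some mean of j points of A, with repetition allowed, serves A at a cost at most 1+1/j times that of its centroid.

**Lemma 3** [22] If G is perfect, then {z ≥ 0 : z(K) ≤ 1 for every clique K} is the convex hull of the indicator vectors of its independent sets. In polynomial time one can separate over this polytope and write any of its points as such a convex combination. One can also color any induced subgraph with as many colors as its largest clique has vertices.

## 4 Factor-(1+ε) Approximation

### 4.1 Rounding algorithm

We treat three cases, with ρ ≥ 1.

- **(a)** An ordering of G with inductive independence at most ρ is given. Let N[p] consist of p and its earlier neighbors. For fixed ρ, such an ordering can be found in polynomial time if one exists [17].
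- **(b)** G is perfect.
- **(c)** No item has more than ρ pairwise non-adjacent neighbors. Let N[p] consist of p and all its neighbors. This case applies whenever each item meets at most ρ CL sets.

In cases (a) and (c), let $\mathcal Q$ be the set of vectors z with 0 ≤ z ≤ 1 and z(N[p]) ≤ ρ for all p, and put γ = 4ρ. In case (b), let $\mathcal Q$ be the polytope of Lemma 3 and put γ = 1. In each case $\mathcal Q$ contains the indicator vector of every independent set. Consider

$$\min\sum_{p,f}|p|\,d(p,f)^2x_{pf}\quad\text{s.t.}\quad \sum_f x_{pf}=1\ \ \forall p,\quad (x_{pf})_p\in y_f\mathcal Q\ \ \forall f,\quad \sum_f y_f=k,\quad y\ge0. \tag{1}$$

This linear program can be solved in polynomial time, and its constraints imply $x_{pf}\le y_f$. Its value LP is at most OPT, as one sees by letting $y_f$ count the optimal centers at f.

For an optimal solution (x, y), define $a_p\ge0$ by $a_p^2=\sum_f x_{pf}d(p,f)^2$. Then $\mathrm{LP}=\sum_p|p|a_p^2$. Set

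- $M=\min\{k+1,\lceil\ln(2n^2)\rceil\}$ and Γ = 70M in case (a);
- M = k+1 and Γ = 70M in case (b);
- Γ = 8 in case (c).

**Algorithm 1** Sampling with a backup clustering

1. Solve LP (1).
2. Compute a feasible *backup clustering* in which every item p is within distance $\Gamma a_p$ of its center (Lemma 5).
3. Repeat $r=\lceil\gamma k\ln(\Gamma^2/\varepsilon)\rceil$ times, independently:
   - Draw f with probability $y_f/k$.
   - Draw an independent set I with $\Pr[p\in I]=x_{pf}/(\gamma y_f)$ for every p (Lemma 4).
   - Open a new center at f and give it all unassigned items of I.
4. Assign each remaining item to its backup center.

**Theorem 1** Let 0 < ε ≤ 1/2. Algorithm 1 runs in expected polynomial time and always returns a feasible clustering. Its expected cost is at most (1+ε)LP ≤ (1+ε)OPT. The number of centers is

- O(ρk(min{log k, log log n} + log(1/ε))) in case (a);
- O(k log(k/ε)) in case (b);
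- O(ρk log(1/ε)) in case (c).

In Euclidean space with unrestricted centers, expected cost (1+ε)OPT is achieved with the same bounds, in expected polynomial time for each fixed ε.

### 4.2 Proof of Theorem 1

**Lemma 4** Given $z\in\mathcal Q$, one can efficiently sample an independent set that contains each p with probability exactly $z_p/\gamma$.

**Proof** In case (b), apply Lemma 3. In the other cases, mark each p independently with probability $z_p/(2\rho)$, using an arbitrary ordering in case (c). The probability $\pi_p$ that no earlier neighbor of p is marked is an explicit product, and it is at least 1/2 by the union bound. If p is marked and no earlier neighbor is, keep p with probability $1/(2\pi_p)$. The kept set is independent and contains p with probability $z_p/(4\rho)$. ∎

**Lemma 5** The backup clustering can be computed in expected polynomial time. It has O(ρk log M) centers in case (a), O(k log k) in case (b), and O(ρk) in case (c).

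We prepare the proof with two geometric lemmas. Let $B(p,R)=\{f:d(p,f)\le R\}$ and $F_p=B(p,1.5a_p)$. Markov's inequality gives

$$y(F_p)\ \ge\ \sum_{f\in F_p}x_{pf}\ \ge\ \tfrac12. \tag{2}$$

By Lemma 1, $F_p$ has diameter at most $3a_p$. Let $\hat x_p$ be the distribution $x_p$ conditioned on $F_p$, so that $\hat x_{pf}\le2x_{pf}$.

**Lemma 6** Suppose each item p of a nonempty set W has a radius $R_p\ge1.5a_p$ with $y(B(p,R_p))\ge\mu$. Then one can find at most min{n, k/μ} *sites* in F, and a map s from F to the sites, such that $d(p,s(f))\le5R_p$ for all p ∈ W and $f\in F_p$.

**Proof** Scan W by increasing $R_p$, and select $B(p,R_p)$ if it is disjoint from the balls already selected. Choose one site in each selected ball. The bound on the number of sites follows from disjointness. Let s(f) be the site nearest to f.

The ball of any p ∈ W meets a selected ball of radius at most $R_p$. By Lemma 1, the site $s_0$ of that ball satisfies $d(p,s_0)\le3R_p$. For $f\in F_p$ we get $d(f,s(f))\le d(f,s_0)\le4R_p$, and hence $d(p,s(f))\le5R_p$. ∎

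For a site s, let $y^*_s$ be the total y-mass mapped to it. These masses sum to k.

For cases (a) and (b), sort the items by $a_p$, breaking ties arbitrarily, and denote this order by ⪯. Call q and q′ *linked* if $F_q\cap F_{q'}\ne\emptyset$. Consider the component of p in the link graph on {q : q ⪯ p}, and let $U_p$ be the union of the sets $F_q$ over this component.

If q ⪯ p and $U_q$ meets $U_p$, then $U_q\subseteq U_p$. Thus the sets $U_p$ form a laminar family. Call p *poor* if $y(U_p)<M$, and *rich* otherwise.

**Lemma 7** Let $B_p=B(p,14Ma_p)$. If p is poor, then $U_p\subseteq B_p$. If p is rich, then $y(B_p)\ge M$.

**Proof** Every q in the component of p has $a_q\le a_p$. If q is j links away from p, then $F_q\subseteq B(p,(1.5+3j)a_p)$, and this ball lies in $B_p$ when j ≤ 4M.

If the whole component is within 4M links of p, then $U_p\subseteq B_p$ and both claims follow. Otherwise some shortest path from p has 4M links. The 2M+1 sets at its even positions are pairwise disjoint and lie in $U_p\cap B_p$. By Formula (2) their total mass exceeds M. Hence p is rich and $y(B_p)\ge M$. ∎

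**Proof of Lemma 5** Each group of items below receives its own centers, so only conflicts inside a group matter.

*Poor items in cases (a) and (b).* Give p and $U_p$ the class $j=\lfloor\log y(U_p)\rfloor$. By Formula (2) there are at most log M + 2 classes. Fix a class j. Its inclusion-maximal sets are pairwise disjoint.

Let U be one of them, and let W consist of the poor items of class j with $U_p\subseteq U$. Their sets $U_p$ form a chain, because two disjoint ones would have total mass at least $2^{j+1}>y(U)$. Pick a location $f_U$ in the smallest set of the chain. Lemma 7 gives $d(p,f_U)\le14Ma_p$ for every p ∈ W.

We color W and open one center at $f_U$ for each color. Every q ∈ W has $\sum_{f\in U}x_{qf}\ge1/2$. In case (a) it follows that

$$|N[p]\cap W|\le2\sum_{f\in U}\sum_{q\in N[p]}x_{qf}\le2\rho\,y(U),$$

so greedy coloring in the given ordering uses at most 2ρ·y(U) colors. In case (b), the same computation bounds every clique of W by 2y(U), and Lemma 3 gives a coloring with at most that many colors.

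Summing over U and j gives at most 2ρk(log M + 2) centers in case (a), and 2k(log M + 2) in case (b).

*Rich items.* There are none if M = k+1. We may therefore assume case (a) and $M\ge\ln(2n^2)$. Apply Lemma 6 to the rich items, with $R_p=14Ma_p$ and μ = M. Each rich p independently draws f from $\hat x_p$ and moves to s(f), which is within distance $70Ma_p$.

Let $Z_{p,s}$ count the rich items of N[p] that move to s. It is a sum of independent indicators with mean at most $2\rho y^*_s$. Since $\mathbb E\,e^{Z}\le e^{(e-1)\mathbb EZ}$ for such sums,

$$\Pr[Z_{p,s}\ge4\rho y_s^*+M]\le e^{-M}\le\frac1{2n^2}.$$

There are at most n² pairs (p, s), so with probability at least 1/2 none of these events occurs. Repeat until that happens, and then color the items at each site greedily. There are at most k/M sites, so this opens at most 4ρk + k centers.

*Case (c).* Apply Lemma 6 to all items, with $R_p=1.5a_p$ and μ = 1/2. Open $\lceil16\rho y_s^*\rceil$ centers at each site s, at most 16ρk + 2k in total. Each p independently draws f from $\hat x_p$ and picks a uniformly random center at s(f). Its distance is at most $7.5a_p$.

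For an edge pq of G, let $A_{pq}$ be the event that p and q pick the same center. The expected number of neighbors of p that pick a given center at s is at most $2\rho y_s^*/\lceil16\rho y_s^*\rceil\le1/8$. Hence $\sum_q\Pr[A_{pq}]\le1/8$ for every p.

Discard the events of probability zero and put $w_A=2\Pr[A]$. The events A′ that share an item with A have total weight at most 1/2, so

$$\Pr[A]\le w_A\prod_{A'}(1-w_{A'}).$$

Under this condition, the Moser–Tardos algorithm [23] finds an outcome that avoids all the events, after an expected $\sum_A w_A/(1-w_A)=O(n)$ resamplings. ∎

We can now prove Theorem 1. Every output cluster is a subset of a sampled independent set or of a backup cluster, so the output is feasible.

In one round, the probability that f is drawn and p ∈ I equals $x_{pf}/(\gamma k)$. Summing over f shows that p ∈ I with probability 1/(γk). Therefore Step 3 assigns p to location f with probability

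$$\sum_{i=0}^{r-1}\Big(1-\frac1{\gamma k}\Big)^{i}\frac{x_{pf}}{\gamma k}\le x_{pf},$$

and its expected cost is at most LP.

An item p reaches Step 4 with probability at most $e^{-r/(\gamma k)}\le\varepsilon/\Gamma^2$, and then pays at most $\Gamma^2|p|a_p^2$. Step 4 thus adds at most ε·LP in expectation. The number of centers is r plus the bound of Lemma 5.

In Euclidean space, let F consist of the means of all multisets of ⌈3/ε⌉ input points, and run the algorithm with ε/3. Lemma 2, applied to each optimal cluster, bounds the ratio by (1+ε/3)² ≤ 1+ε. ∎

## 5 Lower Bound on the Number of Centers

**Theorem 2** There is a constant c > 0 for which the following statements hold, even for points on the real line with a perfect conflict graph and a given ordering of inductive independence at most 2.

1. Unless NP = RP, for infinitely many fixed k, no randomized polynomial-time algorithm returns a feasible clustering with at most ck log k / log log k centers and expected cost at most $n^{1/\log k}\,\mathrm{OPT}$.
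2. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O((\log\log N)^3)})$, when k is part of the input, no such algorithm uses at most ck log log n / log log log n centers and has expected cost at most $n^{1/\log\log n}\,\mathrm{OPT}$.

### 5.1 Construction

We first express a tree of nested regions on the line. Take the complete D-ary tree of depth L, together with m items, each attached to an internal node. Put

$$B=64mD^2,\qquad t=mD^2B^{2L-2}.$$

Place the node with digits $u_1,\dots,u_i\in\{0,\dots,D-1\}$ at $\sum_{j\le i}u_jB^{L-j}$, which is also the position of its leftmost leaf. Realize an item attached to this node as an ML set of $B^{2i}$ points at that position. Then $n\le B^{2L}$. A CL set of items is realized by taking one point from each.

A center *belongs* to its nearest leaf, with ties broken arbitrarily. It is *below* a node if that leaf is. A clustering is *local* if every item uses a center below its own node.

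**Lemma 8** Assigning an item to a leaf below its node costs at most t/m. Every clustering of cost less than 4Bt is local.

**Proof** A node u of depth i is within distance $DB^{L-i-1}$ of all its leaves. Multiplying the square by $B^{2i}$ proves the first claim.

Any other leaf first differs from u in some digit j ≤ i. Its distance from u is at least $B^{L-j}-DB^{L-j-1}\ge B^{L-i}/2$. Since u is itself at the position of a leaf, a center belonging to that other leaf is at distance at least $B^{L-i}/4$ from u. Using it costs at least $B^{2L}/16=4Bt$. ∎

We reduce from Label Cover. An instance consists of a Δ-regular bipartite graph H, an alphabet Σ, and a map $\pi_{e,v}:\Sigma\to\Sigma$ for each edge e and endpoint v. A labeling ℓ *satisfies* e = vv′ if $\pi_{e,v}(\ell(v))=\pi_{e,v'}(\ell(v'))$.

**Lemma 9** [24–26] For 0 < η ≤ 1/2, a SAT formula of size N can be converted in time $N^{O(\log(1/\eta))}$ into a Label Cover instance with at least N edges. The numbers Δ and |Σ| depend only on η and are at most $\eta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than an η fraction of the edges.

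The usual statement has degrees $3^j$ and $5^j$ on the two sides. To make it regular, replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. Soundness is preserved, because a labeling can be read from a random copy of each vertex.

**Parameters.** Fix L ≥ 2. Let D be the least power of two with D ≥ 200L⁴, and let $\eta=1/(10L^2D^{2L})$. Identify Σ with a subset of the smallest field $\mathbb F$ of characteristic two that has at least $\max\{|\Sigma|,D^L\}$ elements. Put

$$C=\Delta|\mathbb F|,\qquad k=2CD^L.$$

Then k depends only on L, and log k = Θ(L log L).

**Gadgets.** Let u be an internal node with K leaves below it. Identify these leaves with a vector space over GF(2), and fix a surjective linear map λ from $\mathbb F$ onto this space.

A *gadget at u* has one item p = (e, α, b), attached to u, for each edge e of H, each $\alpha\in\mathbb F$, and each leaf b below u. The items with the same e form the *block* of e. For τ ∈ Σ, define the leaf

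$$\mathrm{pos}_p(\tau)=\lambda(\alpha\tau)+b.$$

Every block has two properties.

- **(P1)** For each τ and leaf z, exactly $|\mathbb F|$ of its items have $\mathrm{pos}_p(\tau)=z$.
- **(P2)** For τ ≠ τ′ and leaves z, z′, exactly a 1/K² fraction of its items have $\mathrm{pos}_p(\tau)=z$ and $\mathrm{pos}_p(\tau')=z'$.

Indeed, for a random item of the block, λ(α(τ−τ′)) and b are independent and uniform.

For a vertex v of H, let $Y_v$ be the union of the blocks of its edges, so that $|Y_v|=CK$. For σ ∈ Σ and a leaf z, let

$$Y_v(\sigma,z)=\{p=(e,\alpha,b)\in Y_v:\ \mathrm{pos}_p(\pi_{e,v}(\sigma))=z\}.$$

For a child a of u, call $S\subseteq Y_v$ *a-thin* if $|S\cap Y_v(\sigma,z)|\le C/L$ for every σ ∈ Σ and every leaf z below a.

**Recursion.** A *state* is a pair (u, T), where u is a node and T is a clique of items created earlier. Start from (root, ∅). For each state (u, T) in which u is internal:

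1. Create a new gadget at u.
2. For every vertex v of H, declare $T\cup Y_v$ a CL set.
3. For every child a, vertex v, and a-thin set $S\subseteq Y_v$, create the *successor* state (a, T ∪ S).

Order the items by time of creation. The earlier neighbors of an item in the block of vv′ lie in the two cliques $T\cup Y_v$ and $Y_{v'}$. Hence ρ ≤ 2.

Each gadget is the line graph of a bipartite multigraph and is therefore perfect. It is joined completely to the clique T, and the result is glued to the earlier graph along T. Both operations preserve perfection, so the conflict graph is perfect. Its cliques have size at most $\sum_{i\ge0}CD^{L-i}\le k$, so a feasible clustering with k centers always exists.

### 5.2 Proof of Theorem 2

A satisfying labeling places only a few items of an a-thin set on each leaf below a. If no good labeling exists, we show that thin sets must nevertheless occupy many centers, at each of the L levels.

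**Lemma 10** If the formula is satisfiable, then OPT ≤ t.

**Proof** Open 2C centers at every leaf. Let ℓ satisfy all edges, and let $\tau_e$ be the common projection of the labels at the ends of e. Send each item p in a block of e to the leaf $\mathrm{pos}_p(\tau_e)$. By Lemma 8 the cost is at most t. It remains to choose centers within each leaf, which we do in the order in which the gadgets were created.

Consider a state (u, T) and a leaf z below u. The set T is a union of at most L sets, each thin for an ancestor of z. The items of such a set $S\subseteq Y_v$ that are sent to z are those of $S\cap Y_v(\ell(v),z)$, and there are at most C/L of them. Thus at least C centers at z are not used by T.

By (P1), the new items sent to z correspond to $|\mathbb F|$ parallel copies of each edge of H. They form a C-regular bipartite multigraph, which has a proper edge coloring with C colors by König's theorem. Use the C available centers as the colors. ∎

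Now assume that the formula is unsatisfiable, and fix a feasible local clustering. A center is *free* in a state (u, T) if it is below u and no item of T uses it. If u has K leaves, let φ(u, T) be the number of free centers divided by CK.

**Lemma 11** If u is internal and φ(u, T) ≤ L, then some successor state has φ at most φ(u, T) − 3/10.

**Proof** Write φ = φ(u, T). Every item of the gadget of this state uses a free center, because the clustering is local and the item conflicts with all of T. Let A(p) be the child of u below which the center of p lies.

Let $n_a$ be the number of free centers below the child a, so that $\sum_an_a=\varphi CK$. Call a *large* if $n_a>20L^2CK/D$, and *small* otherwise. At most D/(20L) children are large.

For each vertex v separately, start with $S_v=Y_v$ and repeat the following step while it is possible. Choose a small child a, a leaf z below a, and a label σ such that more than C/L items of $S_v\cap Y_v(\sigma,z)$ have A(p) = a. Delete those items from $S_v$, and *record* (σ, z) at v.

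Since $|Y_v|=CK$, there are at most LK records at v. The items of $Y_v$ use distinct centers, so at most $n_a$ of them have A(p) = a. Hence, for each child, at most 20L³K/D records at v have their leaf below that child.

Call an edge *explained* if some pair of labels recorded at its two ends satisfies it. Give each vertex a uniformly random recorded label, or an arbitrary label if it has no record. Each explained edge is then satisfied with probability at least $(LK)^{-2}$. By soundness, the fraction of explained edges is at most η(LK)² ≤ 1/10.

Let e = vv′ be unexplained. Suppose that an item p of its block is deleted at v by (σ, z) and at v′ by (σ′, z′). Then z and z′ lie below the same child A(p). There are at most LK · 20L³K/D such pairs of records. For each pair we have $\pi_{e,v}(\sigma)\ne\pi_{e,v'}(\sigma')$, so by (P2) the pair accounts for at most a 1/K² fraction of the block. The fraction of the block deleted at both ends is therefore at most 20L⁴/D ≤ 1/10.

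It follows that at least 4/5 of all items of the gadget survive at one end or more. Each item lies in exactly two sets $Y_v$, so some v has $|S_v|\ge\frac25CK$.

Let $S^a=\{p\in S_v:A(p)=a\}$. This set occupies $|S^a|$ distinct free centers below a. If a is small, it is a-thin because the deletions have stopped. All the differences $n_a-|S^a|$ are nonnegative, so

$$\sum_{a\text{ small}}(n_a-|S^a|)\le\Big(\varphi-\frac25\Big)CK.$$

Averaging over the small children gives one for which

$$\varphi(a,T\cup S^a)=\frac{n_a-|S^a|}{CK/D}\le\frac{\varphi-2/5}{1-1/(20L)}\le\Big(\varphi-\frac25\Big)\Big(1+\frac1{10L}\Big)\le\varphi-\frac3{10}.\qquad ∎$$

Suppose the clustering had at most kL/7 centers. Then φ ≤ 2L/7 at the root, and L applications of Lemma 11 would make φ negative. Together with Lemma 8, this shows the following: for an unsatisfiable formula, every feasible clustering with at most kL/7 centers costs at least 4Bt.

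Now take an algorithm that uses at most kL/7 centers and has expected ratio at most B. Accept the formula if the output is feasible, has at most kL/7 centers, and costs less than 4Bt. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least 3/4, by Lemma 10 and Markov's inequality.

It remains to choose L. The graph H has size $N^{O(\log k)}$, and a state has at most $D\,|V(H)|\,2^k$ successors. Including the points of the ML sets, the size of the instance and the time to construct it are at most

$$\big(2^kN^{\log k}\big)^{O(L^2)}.$$

Moreover $B\ge n^{1/(2L)}\ge n^{1/\log k}$. For constant L the reduction is polynomial, and L = Ω(log k / log log k). This proves the first statement.

For the second, take the largest L with k ≤ log N, so that L = Θ(log log N / log log log N). Then $N\le n\le N^{O((\log\log N)^3)}$, and hence L = Ω(log log n / log log log n). Finally, log k ≤ log log n gives $B\ge n^{1/\log\log n}$. ∎

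### 5.3 Counterexample to a better rounding

Theorems 1 and 2 leave a gap of a factor log log k. It cannot be closed by rounding LP (1) more carefully.

**Proposition 1** For every L ≥ 2 there is an instance on the line with ρ = 1, $k=3\cdot2^L$, and log log n = O(L), in which every feasible clustering with fewer than kL/6 centers costs at least $4n^{1/(2L)}\,\mathrm{LP}$.

**Proof** Use the embedding of Lemma 8 with D = 2, and let F be the set of leaves. The *load* of a set of items is the sum of $2^{i-L}$ over its items, where i is the depth of the item's node.

Start from the state (root, ∅). In a state (u, T) of depth i < L, if T has load at most 2, create a set Y of $2^{L-i}$ items at u and make T ∪ Y a CL set. Otherwise let Y = ∅. Create a successor (a, T′) for both children a and every T′ ⊆ T ∪ Y.

The earlier neighbors of each item form a clique, so ρ = 1. Since $|T\cup Y|\le2^{L+1}$, we have log log n = O(L). Put y = 3 at every leaf, and spread each item uniformly over the leaves below its node. Every CL set places mass at most 3 on any leaf. This solution is therefore feasible, and LP ≤ t.

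Fix a feasible local clustering. Walk down from the root, each time choosing a uniformly random child and keeping exactly the items whose centers lie below it. An item created on this walk at depth i is still kept at depth j with probability $2^{i-j}$. The expected load at depth j is thus at most $\sum_{i<j}2^{i-j}<1$. By Markov's inequality, a nonempty Y is created at each depth with probability at least 1/2.

Each such Y contributes one item in expectation to the final set T, so $\mathbb E|T|\ge L/2$. These items use distinct centers belonging to the final leaf, which is uniformly distributed. Hence there are at least $2^LL/2=kL/6$ centers. A feasible clustering with fewer centers is not local, and by Lemma 8 it costs at least $4Bt\ge4n^{1/(2L)}\,\mathrm{LP}$. ∎

## 6 Conclusion

For conflict graphs of bounded inductive independence and fixed ε, O(k log log n) centers suffice to satisfy all ML and CL constraints at expected cost (1+ε)OPT. Under the complexity assumption of Theorem 2, this is optimal up to a factor O(log log log n), already for ρ = 2 on the line. Bounded overlap reduces the number of centers to O(k).

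Two questions remain open. One is to close the last factor between the upper and lower bounds. The other is whether O(k) centers suffice for interval conflict graphs, which our lower bounds do not cover.
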